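# Estimating Classification Errors without Labels: How Much Dependence Can Known Marginals Absorb?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error rates of $k$ conditionally independent classifiers can be estimated from unlabeled data with a known label marginal. We ask how much dependence can be allowed, and how much more is allowed by each further unlabeled population. For $l$ classes, we show that the highest order of loglinear interaction under which the error rates are generically identifiable is a quantile of the $\mathrm{Bin}(k,1-1/l)$ distribution, up to an additive $(1+o(1))\log_l k$. The level of the quantile is set by the linear relations among the known marginals. For two classes the answer is exact: interactions of order $d\ge2$ require $2d+1$ classifiers if the marginal is known and $2d+2$ if it is not.

**Keywords:** unsupervised risk estimation, loglinear models, identifiability, latent variable models

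## 1. Introduction

A classifier $f:\mathcal X\to\mathcal Y=\{1,\dots,l\}$ is usually judged by its risk $R(f)=P(f(x)\ne y)$. Donmez, Lebanon and Balasubramanian (2010) showed that the risks of $f_1,\dots,f_k$ can be estimated without labels when $p(y)$ is known, by maximizing the likelihood of the classifier outputs.

They also proposed two ways of weakening their assumptions. One replaces conditional independence by a loglinear model with interactions up to some order $d$, whose identifiability they did not determine. The other uses a second unlabeled population with a different known marginal, which for two classes removes any need for a noise model.

We study the exchange between these two devices. With $l$ linearly independent marginals the class conditional distributions follow from linear algebra, whatever the dependence. In practice we may have two or three hospitals and a dozen diagnoses, and classifiers that are dependent because they were trained on overlapping data. How much dependence can then be tolerated?

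The answer depends on the marginals through one number $\rho$, which equals $m/l$ for $m<l$ populations in general position. The highest order at which the risks are identifiable for almost all parameters is
$$\Big(1-\frac1l\Big)k+\zeta_\rho\frac{\sqrt{(l-1)k}}{l}+O(\log k),\tag{1}$$
where $\zeta_\rho$ is the standard normal $\rho$-quantile and $l$ is fixed. Thus one population with ten classes already permits unknown interactions within every group of almost 90% of the classifiers. Each further population adds $\Theta(\sqrt k)$ orders, and the $l$-th adds the remaining orders, about $k/l$ of them. Above the threshold none of the $k$ risks is identifiable.

Section 2 sets up the model and Section 3 gives the identifiability and consistency results. Section 4 contains the main construction. Section 5 measures the value of knowing $p(y)$ for two classes, and Section 6 discusses earlier work.

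## 2. Risk Estimation Framework for Dependent Classifiers

Write $z=(f_1(x),\dots,f_k(x))\in\mathcal Y^k$ and $N=l^k$. Functions of $z$ are multiplied pointwise, and $\langle u,g\rangle=\sum_z u(z)g(z)$.

### 2.1 Loglinear Noise Models

Let $V_j^t$ be the span of the real functions on $\mathcal Y^t$ that depend on at most $j$ coordinates. We set $V_j^t=0$ for $j<0$ and $V_j=V^k_j$. For any $z^\circ$, the products $\prod_{i\in S}I(z_i=a_i)$ with $|S|\le j$ and $a_i\neq z_i^\circ$ form a basis. Their values on the Hamming ball of radius $j$ around $z^\circ$ form a unitriangular matrix, so
$$\text{a function in }V_j^t\text{ that vanishes on a Hamming ball of radius }j\text{ is zero.}\tag{2}$$
We write $D_j=\dim V_j=\sum_{i\le j}\binom ki(l-1)^i$. The spaces $V_j^t$ are invariant under the group $G_t$ that permutes the coordinates and permutes the values of each coordinate separately.

Fix $1\le d\le k$ and let
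$$E=\{e^h:h\in V_d\},\qquad M=\{p\in E:\langle p,1\rangle=1\}.$$
The order $d$ model assumes that the law $p_y$ of $z$ given the true label $y$ lies in $M$. Its parameter is $p=(p_1,\dots,p_l)\in M^l$. The case $d=1$ is conditional independence with arbitrary confusion matrices, and $d=2$ is Equation (14) of Donmez et al. (2010).

### 2.2 Several Populations with Known Marginals

We observe $m\ge1$ populations that share $p(x|y)$ and have known label marginals $\pi_1,\dots,\pi_m$. Risks refer to the first population, in which every class has positive probability:
$$R(f_j)=1-\sum_y\pi_1(y)\langle p_y,I(z_j=y)\rangle .$$
With $v_y=(\pi_1(y),\dots,\pi_m(y))$, the $m$ observable distributions are the rows of
$$\Phi(p)=\sum_y v_y\otimes p_y .$$

Call $q$ *equivalent* to $p$ if it is obtained by permuting classes with equal $v_y$. If the $v_y$ are distinct this means $q=p$. We call $p\in M^l$ *identifiable* if every $q\in M^l$ with $\Phi(q)=\Phi(p)$ is equivalent to $p$. Define
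$$\rho=\min_{\emptyset\ne S\subseteq\mathcal Y}\frac{\operatorname{rank}\{v_y:y\in S\}}{|S|},\qquad d^*=\max\{j\le k: D_j-1\le\rho(N-1)\}.$$

If $\rho=1$ then $\Phi$ is injective. We therefore assume $\rho<1$, so that $1/l\le\rho\le1-1/l$. One population gives $\rho=1/l$. For $l\ge3$, a second population in general position gives $2/l$. If it changes the frequency of one class and keeps the others in proportion, it gives only $1/(l-1)$.

Since $D_j/N=P(\mathrm{Bin}(k,1-1/l)\le j)$, the Berry–Esseen theorem shows that $d^*$ is within $O(1)$ of the first two terms of (1).

### 2.3 Regular Points

The map $\Phi$ is also defined on the unnormalized tuples $E^l$. There its differential has kernel
$$K(p)=\Big\{(u_1,\dots,u_l):u_y\in p_yV_d,\ \sum_yv_y\otimes u_y=0\Big\}.$$
We call $p$ *regular* if $K(p)=0$. Rescaling the individual $p_y$ does not change $K(p)$. The *tilt* $rp=(rp_1,\dots,rp_l)$ of $p$ by $r\in E$ satisfies
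$$\Phi(rp)=r\Phi(p),\qquad K(rp)=rK(p).\tag{3}$$

A property is *generic* if it holds off the zero set of a polynomial that does not vanish identically on the parameter space. Since $E^l$ and $M^l$ are connected analytic manifolds, a generic property holds almost everywhere. In particular, a matrix with polynomial entries has its maximal rank generically.

The basis in Section 2.1 parameterizes $E$ by monomials in positive variables, so $E$ and $M$ are semialgebraic. We use the following facts about semialgebraic sets and maps (Bochnak et al., 1998).

- Projections of semialgebraic sets are semialgebraic. Such a set has interior if it has positive measure, and is finite if it is discrete.
- Maps do not raise dimension, and they preserve it if their fibers are finite. Also $\dim(\bar A\setminus A)<\dim A$.
- A family of nonempty sets over an open set has a selection that is smooth on a dense open subset.

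We also need the trisecant lemma.

**Lemma 1 (Chiantini and Ciliberto, 2002, Proposition 2.6)** *Let $X$ be an irreducible complex projective variety that spans its ambient space and has codimension at least $l$. The span of $l$ general points of $X$ meets $X$ only in those points.*

The Zariski closure of $E$ in $\mathbb P^{N-1}$ is irreducible of codimension $N-D_d$. It spans the ambient space because the product functions do. Hence if $N-D_d\ge l$ and $p$ is generic, every element of $E$ in the span of $p_1,\dots,p_l$ is a multiple of some $p_y$.

## 3. Identifiability and Consistency of $\hat R(f_j)$

**Proposition 2** *For each $l\ge2$ there are constants $C,k_0$ such that the following holds for every collection of marginals with $\rho<1$.*

*(a) If $d>d^*$, then for almost every $p\in M^l$ and every $j$, the values of $R(f_j)$ on $\{q\in M^l:\Phi(q)=\Phi(p)\}$ contain an open interval.*

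*(b) Almost every $p\in M^l$ is identifiable if $k\ge2d+1$, or if $k\ge k_0$ and*
$$d\le d^*-\log_lk-C\log\log k.\tag{4}$$

The marginals need not be generic. In particular, five classifiers suffice for the pairwise model with any number of classes.

**Corollary 3** *For two classes and one population with a known non-uniform marginal, the risks are identifiable for almost every parameter if and only if $k\ge2d+1$.*

**Proof** Here $\rho=1/2$, so $d\le d^*$ means $D_d\le 2^{k-1}$, that is, $k\ge 2d+1$. ∎

**Corollary 4** *Assume the hypothesis of Proposition 2(b) and that the $v_y$ are distinct. Draw $n_s$ independent examples from population $s$, where $n=\sum_s n_s$ and each $n_s/n$ has a positive limit. Let $\hat p$ maximize the likelihood over the closure of $M^l$. For almost every $p$, the plug-in estimators $\hat R(f_j)$ are strongly consistent and $\sqrt n(\hat R(f_j)-R(f_j))$ is asymptotically normal.*

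**Proof** By Lemma 6 below, almost every $p$ is regular. On regular points $\Phi$ has finite fibers, so those mapped into $\Phi(\overline{M^l}\setminus M^l)$ form a null set. Thus almost every $p$ is the only point of the compact set $\overline{M^l}$ with image $\Phi(p)$.

The weighted KL divergence from the empirical distributions to the rows of $\Phi(\hat p)$ is at most that to the rows of $\Phi(p)$. The latter tends to zero almost surely. Hence $\Phi(\hat p)\to\Phi(p)$ and $\hat p\to p$. Regularity makes the Fisher information positive definite, so the standard normal limit for an interior maximum likelihood estimator applies (Ferguson, 1996). ∎

Proposition 2(b) follows from the next two lemmas.

**Lemma 5** *If $E^l$ contains a regular point, then almost every $p\in M^l$ is identifiable.*

**Lemma 6** *Under the hypothesis of Proposition 2(b), $E^l$ contains a regular point.*

### 3.1 Failure of Risk Estimation above the Threshold

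Counting parameters shows that $p$ is not identifiable above $d^*$. We have to show that the ambiguity reaches each individual risk.

**Proof (of Proposition 2(a))** On $M^l$ the differential of $\Phi$ has kernel
$$K^0(p)=\{u\in K(p):\langle u_y,1\rangle=0\ \ \forall y\}.$$
Let $S$ attain the minimum defining $\rho$. The tangent vectors supported on $S$ form a space of dimension $|S|(D_d-1)$, which is mapped into a space of dimension $\rho|S|(N-1)$. Thus $K^0(p)\neq0$ for all $p$.

Let $O$ be the open set on which $\dim K^0(p)$ is minimal. Within $O$ the fibers of $\Phi$ are manifolds with tangent spaces $K^0(p)$. If appending the gradient of $R(f_j)$ raises the generic rank of the Jacobian of $\Phi$, the claim follows. Otherwise this gradient vanishes on $K^0(p)$ for all $p\in O$, and we derive a contradiction.

Let $G_k$ act on $z$, leaving the class index fixed. This action preserves $O$, and $K^0$ is equivariant. So for $p\in O$, $u\in K^0(p)$ and any coordinate $i$, the matrix
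$$X_{ya}=\pi_1(y)\langle u_y,I(z_i=a)\rangle$$
is orthogonal to every permutation matrix. Its row and column sums vanish, so it also lies in their span. Hence $X=0$, and
$$\langle u_y,g\rangle=0\qquad\text{for all }p\in O,\ u\in K^0(p),\ g\in V_1.\tag{5}$$

Fix $p\in O$ and $g\in V_1$. For small $\tau$ the normalization $p^\tau$ of $e^{\tau g}p$ lies in $O$. By (3),
$$L_\tau=e^{-\tau g}K^0(p^\tau)=\{u\in K(p):\langle u_y,e^{\tau g}\rangle=0\ \ \forall y\}.$$
These spaces have constant dimension, so they have a smooth basis. For a basis vector $u(\tau)$, differentiating and using (5) at $p^\tau$ gives
$$\langle u'_y(\tau),e^{\tau g}\rangle=-\langle e^{\tau g}u_y(\tau),g\rangle=0 .$$
Thus $u'(\tau)\in L_\tau$, so $L_\tau$ is constant.

Every $u\in K^0(p)$ therefore satisfies $\langle u_y,e^{\tau g}\rangle=0$ for small $\tau$, and by analyticity for $\tau=1$. The functions $e^g$ with $g\in V_1$ span $\mathbb R^N$. Hence $K^0(p)=0$, a contradiction. ∎

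### 3.2 From One Regular Point to Global Identifiability

A regular point leaves, generically, finitely many unnormalized solutions. We show that the known marginals eliminate all the wrong ones.

**Proof (of Lemma 5)** Regularity, applied to the set $S$ defining $\rho$, forces $D_d\le\rho N$. Hence $k\ge2$ and $N-D_d\ge l^{k-1}\ge l$, so Lemma 1 applies.

*Tilts that preserve normalization.* For a positive function $w(z)=\prod_{j\ge2}w_j(z_j)$, define an $l\times l$ matrix $\Gamma$ and, when it is invertible, a function $r_w$ by
$$\Gamma_{ya}=\langle p_y,\,w\,I(z_1=a)\rangle,\qquad r_w(z)=(\Gamma^{-1}\mathbf 1)_{z_1}\,w(z).$$
Then $r_w$ is rational in $(p,w)$, and $\langle r_w,p_y\rangle=1$ for all $y$.

Consider perfect classifiers, for which $p_y$ is the point mass at $(y,\dots,y)$. This tuple lies in $\overline{M^l}$, has diagonal invertible $\Gamma$, and gives
$$r_w(z)=\prod_{j\ge2}\frac{w_j(z_j)}{w_j(z_1)}.$$
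This Laurent monomial equals $1$ for the $l$ constant words, and otherwise determines $z$. So the $r_w$ span a space of dimension $N-l+1$.

Consequently, for generic $p\in M^l$ the matrix $\Gamma$ is invertible at $w=1$ and the $r_w$ span at least $N-l+1$ dimensions. The first property makes the $p_y$ linearly independent and gives $r_1=1$. The second then gives
$$\{r_w\}_w^\perp=\operatorname{span}\{p_y-p_1:y\in\mathcal Y\}.\tag{6}$$

*A point with a finite fiber.* Let $\Sigma\subset E^l$ be the set of irregular points, and let $\Sigma'=\Phi^{-1}(\Phi(\Sigma))\subset E^l$. We have $\dim\Sigma<lD_d$, and $\Phi$ has finite fibers off $\Sigma$, so $\dim\Sigma'<lD_d$. The whole fiber through any point outside $\Sigma'$ is finite. By (3), $\Sigma'$ is invariant under tilts.

Suppose the lemma fails. Then some nonempty open $O\subset M^l$ consists of unidentifiable points. We may assume they all have the generic properties above and that of Lemma 1. Because $\Gamma$ is invertible at $w=1$, tilts by functions of $z_1$ move the $l$ total masses in all directions. The tilts of $O$ therefore contain an open subset of $E^l$, so we can fix $p\in O\setminus\Sigma'$.

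*Elimination.* For $w$ near $1$ we have $r_wp\in O$. By (3), its inequivalent competitor has the form $r_wq$, where $q$ is in the fiber of $p$ and is not equivalent to $p$. That fiber is finite, so one $q$ serves for a set of $w$ of positive measure. The rational identities $\langle r_w,q_y\rangle=1$ then hold wherever $r_w$ is defined.

By (6), $q_y$ lies in the affine hull of $p_1,\dots,p_l$. Lemma 1 gives $q_y=p_{\sigma(y)}$ for some map $\sigma$. Since the $p_y$ are independent, $\Phi(q)=\Phi(p)$ implies
$$\sum_{y:\sigma(y)=a}v_y=v_a\ne0\qquad\text{for every }a.$$
So $\sigma$ is a permutation that preserves the $v_y$. Thus $q$ is equivalent to $p$, a contradiction. ∎

## 4. Construction of Regular Points

This section proves Lemma 6. For $T\subseteq\mathcal Y^t$ let $Z_j(T)=\{F\in V_j^t:F|_T=0\}$.

### 4.1 Reduction to Sign Patterns

Call functions $h_1,\dots,h_l$ *admissible* if for every $z$ the vectors $v_y$ with $h_y(z)>0$ are linearly independent. Write $T_y=\{z:h_y(z)>0\}$.

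**Lemma 7** *If $h_1,\dots,h_l\in V_d$ are admissible and $Z_d(T_y)=0$ for all $y$, then $(e^{\tau h_y})_y$ is regular for large $\tau$.*

**Proof** An element of the kernel is given by functions $F_y\in V_d$ with $\sum_yv_ye^{\tau h_y(z)}F_y(z)=0$ for all $z$. For $z\in T_y$, choose a linear functional $\lambda$ that equals $1$ on $v_y$ and $0$ on the other $v_a$ with $h_a(z)>0$. Applying it gives
$$F_y(z)+\sum_{a:\,h_a(z)\le0}\lambda(v_a)\,e^{\tau(h_a(z)-h_y(z))}F_a(z)=0 .$$
As $\tau\to\infty$ this system converges to the system $F_y|_{T_y}=0$, $y\in\mathcal Y$, which has full column rank. So it has full column rank for large $\tau$. ∎

If $k\ge2d+1$, take $h_y(z)=|\{i:z_i=y\}|-k/2$. The sets $T_y$ are disjoint and contain balls of radius $d$, so (2) proves this case of Lemma 6.

For $d\ge k/2$ any two such balls meet, and we turn to a random construction. From now on $d\ge k/2$, condition (4) holds, $k$ is large, and all constants depend only on $l$.

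### 4.2 Random Sign Patterns

Write $\rho=r_0/s_0$ with integers $r_0<s_0\le l$. A finite family of vectors splits into $s_0$ independent sets if every subfamily has size at most $s_0$ times its rank (Edmonds, 1965). By the definition of $\rho$, this applies to the family with $r_0$ copies of each $v_y$. We obtain sets $I_1,\dots,I_{s_0}\subseteq\mathcal Y$, each indexing independent vectors, such that every $y$ lies in exactly $r_0$ of them.

Put $t_0=k-d+l-1$, so that $k/(2l)\le t_0\le k$. We build random admissible functions on $\mathcal Y^t$ for $t=t_0,\dots,k$.

*Start.* Divide $\{0,\dots,t_0\}$ into intervals $J_1,\dots,J_{s_0}$ whose sizes differ by at most one. Draw a uniform shift $\xi$ modulo $s_0$. Let $Q_y$ be a polynomial of degree less than $s_0$ that is positive on $J_i$ if $y\in I_{i+\xi}$ and negative on $J_i$ otherwise. Set $h_y(z)=Q_y(|\{j:z_j=1\}|)$, and apply one uniformly random element of $G_{t_0}$ to all the $h_y$.

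*Step.* Place independent copies of the level $t$ construction on the $l$ slices $\mathcal Y^t\times\{a\}$. Then apply a uniformly random element of $G_{t+1}$.

Admissibility is preserved. The order starts at no more than $l-1$ and grows by at most one per step, so the final functions lie in $V_d$.

Fix $y$, and let $T^t$ be the set $T_y$ at level $t$. For $X_t\sim\mathrm{Bin}(t,1/l)$ and integer $c$, put
$$b_t(c)=P(X_t=c),\qquad B_t(c)=P(X_t\ge c)=\frac{\dim V^t_{t-c}}{l^t},\qquad \kappa_t(c)=\frac{\mathsf E\dim Z_{t-c}(T^t)}{l^t}.$$
By Lemma 7 and Markov's inequality, it suffices to prove $\kappa_k(k-d)<l^{-k-1}$.

**Lemma 8** *We have $\kappa_{t_0}(c)\le(1-\rho)B_{t_0}(c)$, and $\kappa_t(c)=0$ whenever $t-c\le t_0/(3l)$. Moreover $\kappa_t(c)-\kappa_t(c+1)=\theta_t(c)b_t(c)$ for some $\theta_t(c)\in[0,1]$, and*
$$\kappa_{t+1}(c)\le\kappa_t(c)+\tfrac1l\,b_t(c-1)\,\theta_t(c-1)^l.\tag{7}$$

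For comparison, $B_{t+1}(c)=B_t(c)+b_t(c-1)/l$. The gain comes from the exponent $l$ in (7).

**Proof** For subspaces $L,A$ with orthogonal projections $P_L,P_A$ we have
$$\dim(L\cap A)\le\operatorname{tr}(P_LP_A).\tag{8}$$
Each point lies in $T^{t_0}$ with probability $\rho$. The first claim follows by applying (8) to $V^{t_0}_{t_0-c}$ and the space of functions vanishing on $T^{t_0}$.

The set $T^{t_0}$ contains the preimage of an interval $J_i$, and hence a ball of radius $\lfloor t_0/(3l)\rfloor$. So (2) gives the second claim at level $t_0$. It passes to later levels by restricting to slices.

Let $H_j$ be the orthogonal complement of $V^t_{j-1}$ in $V^t_j$. It is the direct sum, over sets of $j$ coordinates, of the tensor products of the mean zero functions of those coordinates. Under permutations of the values, these summands are absolutely irreducible and pairwise non-isomorphic. Permutations of the coordinates act transitively on them. Hence $H_j$ is irreducible under $G_t$.

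Let $A_j(T)$ be the projection of $Z_j(T)$ to $H_j$. Its dimension is $\dim Z_j(T)-\dim Z_{j-1}(T)$. The law of $T^t$ is $G_t$-invariant, so the symmetric operator $\mathsf E P_{A_j(T^t)}$ is a scalar on $H_j$. Taking traces shows that this scalar is $\theta=\theta_t(t-j)$.

By (8), $\mathsf E\dim(L\cap A_j(T^t))\le\theta\dim L$ for every fixed $L\subseteq H_j$. Iterating over the independent slices $T^{t,1},\dots,T^{t,l}$ gives
$$\mathsf E\dim\bigcap_aA_j(T^{t,a})\le\theta^l\dim H_j .$$

Now let $F\in V_j^{t+1}$ vanish on $\bigcup_aT^{t,a}\times\{a\}$. Its slices $F(\cdot,a)\in Z_j(T^{t,a})$ differ by elements of $V^t_{j-1}$. They therefore have a common projection to $H_j$, which lies in the intersection above. If that projection is zero, each slice lies in $Z_{j-1}(T^{t,a})$. Thus
$$\dim Z_j(T^{t+1})\le\sum_a\dim Z_{j-1}(T^{t,a})+\dim\bigcap_aA_j(T^{t,a}).$$
Taking expectations with $j=t+1-c$ and dividing by $l^{t+1}$ gives (7). ∎

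### 4.3 Solving the Recursion

There are $\beta=\Theta(k^{-1/2})$ and $\Lambda=\Theta(k^{1/2})$ such that for $t_0\le t\le k$ and all $c$,
$$b_t(c)\le\beta,\qquad\min\{P(X_t\ge c),P(X_t\le c)\}\le\Lambda\, b_t(c).\tag{9}$$
Indeed, the mass at a mode is $\Theta(k^{-1/2})$. By log-concavity, the ratio of the outer tail to the point mass decreases as $c$ moves away from the mode.

Define the increasing function
$$\psi(x)=\exp\big(-l^{(\rho-2\beta-x)/\beta}\big).$$
It satisfies $\psi(x+\beta)^l=\psi(x)$ and $\int_0^\infty(1-\psi)\le\rho-2\beta+\beta/\ln l\le\rho$. Set
$$\epsilon=\frac{\rho(1-\rho)}{l\Lambda},\quad\eta_t=(1-\epsilon)^{t-t_0},\quad\psi_t=(1-\eta_t)\psi+\eta_t(1-\rho),\quad\Psi_t(x)=\int_0^x\psi_t .$$

**Lemma 9** *For $t_0\le t\le k$ and all $c$, we have $\kappa_t(c)\le\Psi_t(B_t(c))$.*

**Proof** Convexity and $(1-\rho)^l\le(1-\rho)^2$ give
$$\psi_t(x+\beta)^l\le\psi_t(x)-\eta_t\rho(1-\rho).\tag{10}$$
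Since $\int_0^x\psi\ge\max(0,x-\rho)$, for $x\in[0,1]$ we also have
$$\Psi_t(x)-\Psi_{t+1}(x)=\epsilon\eta_t\Big((1-\rho)x-\int_0^x\psi\Big)\le\epsilon\eta_t\min(x,1-x).\tag{11}$$

The case $t=t_0$ is in Lemma 8. For the induction step write $B=B_t(c)$, $b=b_t(c-1)$ and $B'=B+b/l=B_{t+1}(c)$. If $b=0$ then $B'=B\in\{0,1\}$, and (7) and (11) suffice.

Otherwise, the right side of (7) is the value at $(\kappa_t(c),\kappa_t(c-1))$ of
$$(x,x')\mapsto x+\frac bl\Big(\frac{x'-x}b\Big)^l .$$
Both partial derivatives are nonnegative on the convex strip $0\le x'-x\le b$. The strip contains that point and also $(\Psi_t(B),\Psi_t(B+b))$. The induction hypothesis, monotonicity of $\psi_t$ and (10) now yield
$$\kappa_{t+1}(c)\le\Psi_t(B)+\frac bl\psi_t(B+\beta)^l\le\Psi_t(B')-\epsilon\eta_t\Lambda b .$$
We have $B'\le P(X_t\ge c-1)$ and $1-B'\le P(X_t\le c-1)$, so $\Lambda b\ge\min(B',1-B')$ by (9). Now (11) completes the step. ∎

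Lemma 9 makes $\kappa$ polynomially small within $O(\log\log k)$ orders of the threshold. Another $\log_lk$ orders bring it below $l^{-k-1}$.

**Proof (of Lemma 6, remaining case)** Put $c_1=k-d$ and $c_0=c_1-\lceil\log_lk\rceil$. We have $B_k(k-d^*)\le\rho+1/N$ and $k-d^*=k/l+O(\sqrt k)$. The local limit theorem gives $b_k(c)=\Theta(\beta)$ for $c$ within $\sqrt k$ of $k-d^*$. So if $C$ in (4) is large enough, then for all $t\le k$,
$$B_t(c_0)\le B_k(c_0)\le\rho-2\beta-\beta\log_l(2\ln k),\qquad\text{and hence}\qquad\psi(B_t(c_0))\le k^{-2}.$$

For $c_0\le c\le c_1$ let
$$\phi(c)=\max_{t_0\le t\le k}\kappa_t(c)/B_t(c).$$
Since $t_0-c_0=O(\log k)$, Lemma 8 gives $\kappa_t(c)=0$ for these $c$ when $t\le t_0+t_0/(4l)$. For larger $t$ we have $\eta_t\le e^{-\epsilon t_0/(4l)}\le k^{-2}$. Lemma 9 and $\Psi_t(x)\le x(\psi(x)+\eta_t)$ therefore give $\phi(c_0)\le2k^{-2}$.

Let $c_0<c\le c_1$. Then $P(X_t\le c-1)\ge1-\rho\ge1/l$, so (9) gives $B_t(c-1)\le l\Lambda\, b_t(c-1)$. Hence
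$$\theta_t(c-1)\le\kappa_t(c-1)/b_t(c-1)\le l\Lambda\,\phi(c-1).$$
Sum (7) over the levels, starting from $\kappa_{t_0}(c)=0$. The terms $b_t(c-1)/l$ are the increments of $B_t(c)$, so
$$\phi(c)\le\big(l\Lambda\,\phi(c-1)\big)^l.$$

Because $l+2\le2l$, the quantity $\gamma(c)=(l\Lambda)^2\phi(c)$ satisfies $\gamma(c)\le\gamma(c-1)^l$. Also $\gamma(c_0)=O(1/k)$, so $\gamma(c_0)\le k^{-1/2}$ for large $k$. Since $l^{c_1-c_0}\ge k$, we conclude that
$$\kappa_k(k-d)\le\gamma(c_1)\le k^{-k/2}<l^{-k-1}.\qquad∎$$

## 5. Binary Classification with an Unknown Marginal

Three conditionally independent binary classifiers determine their risks up to exchanging the classes, even when $p(y)$ is unknown. Under dependence, knowing $p(y)$ is worth exactly one classifier.

**Proposition 10** *Let $l=2$, $m=1$ and $d\ge2$, and let $p(y)$ be unknown. Almost every parameter is identifiable up to exchanging the classes if and only if $k\ge2d+2$. The same holds for the risks.*

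**Proof** Absorb $p(y)$ into $p_y$. Up to a common scale, the parameter is then $p\in E^2$ and we observe $p_1+p_2$. For $k\le2d$ the claim follows from Proposition 2(a).

Code classes $1,2$ as $+1,-1$. Let $\chi_S=\prod_{j\in S}z_j$ and $\chi=\chi_{\{1,\dots,k\}}$. The pair $(1,\chi)$ is obtained by allowing negative variables in the monomial parameterization of product functions, so it can be used to test polynomial conditions. For $k\ge2d+1$ it is regular, because $V_d$ is spanned by the $\chi_S$ with $|S|\le d$, and $\chi V_d$ by those with $|S|\ge k-d$.

*The case $k\ge2d+2$.* Put $W(p)=p_1V_d+p_2V_d$ and $U(p)=\{u:uV_d\subseteq W(p)\}$. Any $S$ with $0<|S|<k$ can be changed in at most $d$ elements to have size strictly between $d$ and $k-d$. Hence $U(1,\chi)=\operatorname{span}(1,\chi)$.

At a regular point, $U(p)$ is isomorphic to the solution space of the linear system $ug=p_1F_{1,g}+p_2F_{2,g}$. Here $g$ runs over a basis of $V_d$, and the unknowns are $u$ and $F_{y,g}\in V_d$. Therefore $U(p)=\operatorname{span}(p_1,p_2)$ for generic $p$.

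Suppose identifiability failed on a set of positive measure. We could then select a competitor $q(p)$, different from $p$ and its exchange, smoothly on an open set. Differentiating $q_1+q_2=p_1+p_2$ gives $W(p)\subseteq W(q)$, with equality at regular $p$. So $q_1,q_2\in U(p)$. By Lemma 1 each is generically a multiple of $p_1$ or $p_2$. Their sum then forces $\{q_1,q_2\}=\{p_1,p_2\}$, a contradiction.

*The case $k=2d+1$.* Take product functions $p_1,p_2$, and define $q$ by exchanging their values on $\{z_1=-1\}$. Then $\log q_y\in V_2$ and $q_1+q_2=p_1+p_2$.

Regularity depends only on the ratio of the two components, and at $p=(1,\chi)$ we have $q_2/q_1=\chi$. So both $p$ and $q$ are regular for a generic positive product pair. Since $2D_d=N$, the sum map is a local diffeomorphism at both points. Every parameter near $p$ thus has a competitor near $q$.

The risk of $f_1$ under $q$ equals $P(y=-1)$ under $p$. Choose $p$ so that this differs from both $R(f_1)$ and $1-R(f_1)$. By continuity the discrepancy persists on an open set. ∎

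The last construction replaces the true label $y$ by $yz_1$. It also shows that "almost every" cannot be removed from Proposition 2. Take conditionally independent classifiers with symmetric noise, accuracy $0.75$ and $p(y=1)=0.75$, as in several simulations of Donmez et al. (2010). The label $yz_1$ has the same marginal, obeys the pairwise model, and gives the same distribution of outputs. Under it, however, $f_2,\dots,f_k$ have risk $7/16$ rather than $1/4$. This holds for every $k\ge2$, and all classifiers beat chance in both explanations.

## 6. Discussion

We have located the order of dependence at which unsupervised risk estimation breaks down, for every collection of known marginals. The loglinear model and the use of several known marginals come from Donmez et al. (2010). Using several populations to evaluate conditionally independent tests goes back to Hui and Walter (1980).

Most later identifiability results keep some conditional independence, through three independent groups or a latent tree (Allman et al., 2009; Steinhardt and Liang, 2016; Jaffe et al., 2016). Local identifiability has been studied for restricted Ising mixtures (Miao et al., 2023) and decomposable models (Alexandr et al., 2024). Balasubramanian et al. (2026) fit the binary pairwise model to panels of language model judges. Our results show that this model needs five judges with a known marginal and six without.

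The closest result we know for the full order $d$ model is due to Montúfar and Morton (2017). They obtain local identifiability from disjoint Hamming balls, which exist when $k\ge2d+1$, and that case of Lemma 6 is theirs. Proposition 2 gives global identifiability, raises the order from $k/2$ to about $(1-1/l)k$ for $l\ge3$, and treats several populations. The general passage from dimension to identifiability of Massarenti and Mella (2022) requires $(l+1)D_d\le N$, so it stops $\Theta(\sqrt k)$ orders short of $d^*$. By using the known marginals, Lemma 5 avoids this loss.

Several of our tools have precedents. Lemma 7 adapts the tropical method of Draisma (2008). The first half of Proposition 10 uses the tangential contact argument of Chiantini and Ottaviani (2012). Irreducible representations were applied to secant dimensions by Taveira Blomenhofer and Casarotti (2023). The spaces $V_j^t$ are real analogues of the dual Berman codes, whose slice decomposition and bitwise erasure threshold are given by Natarajan and Krishnan (2022). The amplification in (7) is in the spirit of channel polarization (Arıkan, 2009) and of the boosting of Abbe and Sandon (2023). Here the random set must in addition be the sign pattern of a function of order $d$.

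For $l\ge3$ we leave a window of about $\log_lk$ orders undecided, and we do not know whether $d^*$ is the exact threshold. We also give no bound on the size of the asymptotic variance or on the cost of maximizing the likelihood.
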